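# Codeword Selection in Hash Learning: The Relaxed Regularization Path Can Be Exponentially Long and Is NP-Hard to Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—The hash learning framework of Huang, Georgiopoulos and Anagnostopoulos represents each class by $S$ codewords of $B$ bits. It penalizes the sum of their pairwise distances, so that a suitable penalty weight merges the superfluous ones. In this paper, we establish worst-case limits of this mechanism for the convex relaxation of the codeword update, with hash scores and sample assignments held fixed. Under a squared loss, the penalty is known to change the number of distinct codewords at most $S-1$ times as its weight grows. Under the framework's hinge loss, we show that this number can change $\lfloor (B-2S)/L\rfloor^{L}$ times, where $L=\binom{S-4}{2}$, $S\ge6$ and $B\ge 2S+L$. Two samples per codeword suffice. For fixed $S$ and sample size, we prove an upper bound of order $B^{\binom S2+1}$, so the exponent $(\frac12+o(1))S^2$ is optimal. Moreover, for every $\gamma\in(0,1)$, it is NP-hard to tell whether some weight below a given cap leaves at most $S^\gamma$ distinct codewords or all such weights leave at least $S/5$. The results persist after rounding the codewords to signs. The constructions use scores of high precision.

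## 1 Introduction

Large retrieval systems replace their items by short binary codes, which are cheap to store and to compare. One way to learn such codes is to draw the samples of each class towards codewords that are themselves learned. In \*Supervised Hash Learning (\*SHL) [1], each class starts with $S$ codewords. A sum-of-norms penalty pulls them together, and an appropriate penalty weight is meant to choose their number automatically.

Convex clustering gives good reason to expect this to work. There, the same penalty is paired with a squared loss, and points that have merged never separate as the weight grows [5]. The solutions form a hierarchy with at most $S-1$ merges, which can be searched by bisection. The codeword update of \*SHL differs only in its loss, which is still convex and still a sum over individual coordinates. It is therefore natural to ask how much of this guarantee can be added to the results of [1].

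We show that, in the worst case, very little can. For the relaxed update with fixed scores and assignments, two codewords can merge and split exponentially many times. For example, 8 codewords of 45 bits and 16 samples allow 4096 changes, against at most 7 for the squared loss. Searching the weights below a given cap for a small codebook is NP-hard, although each individual weight poses a convex problem. The reason is that the $\binom S2$ distances between codewords can act as wires and the bits as rectifiers, so that the minimizer evaluates a deep network whose input is determined by the penalty weight.

Sec. 2 reviews earlier work and Sec. 3 states the problem. Next, Sec. 4 shows how a codebook simulates a network. Finally, Sec. 5 derives the lower bound, a nearly matching upper bound and the hardness result. The longer proofs are in the appendices.

## 2 Related Work

The closest earlier results fall into two groups: those on *sum-of-norms clustering* and those on *long solution paths*.

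Sum-of-norms clustering was introduced in [2], [3], [4]. Hocking et al. [3] conjectured that clusters never split when all pairs have equal weight. Chiquet et al. [5] proved this for the squared loss. Splits can occur with unequal weights, and [6] asks which norms and weights exclude them. The certification guarantee of [7] holds away from the at most linearly many fusion values. We keep the Euclidean norm and the equal weights, and change only the loss. To our knowledge, no superlinear lower bound on the number of merges was known for this penalty.

Exponentially long paths are known for parametric minimum cuts [8], Support Vector Machines [9] and the Lasso [10]. In these constructions, the adversary chooses the capacities or the data matrix that couple the variables. Here the coupling term is fixed and fully symmetric, and only one-dimensional losses can be chosen. That a long path can encode an NP-hard problem was shown for the simplex method in [11].

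Our proofs also borrow three ideas from the theory of neural networks. A symmetric network with geometrically scaled layers behaves like a feedforward one [12]. Composing sawtooth maps multiplies their oscillations [13], [14]. Lastly, a network can extract the digits of a real number [15].

## 3 Formulation

In what follows, $[u]_+\triangleq\max\{0,u\}$, and $[\text{predicate}]$ equals 1 if the predicate holds and 0 otherwise. The codeword update of [1], called the third block minimization there, separates over the classes, so we consider one class.

An *instance* consists of $N$ samples. Sample $n$ has real *scores* $f_{n,1},\dots,f_{n,B}$, which are the outputs of the hash functions before taking signs, and is assigned to a codeword $s_n\in\{1,\dots,S\}$. As in [1], the codewords are relaxed to real vectors $\boldsymbol\mu_s=(\mu_s^b)_b\in\mathbb R^B$. For a weight $\lambda>0$, they minimize

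$$
F_\lambda(\boldsymbol\mu)\triangleq \ell(\boldsymbol\mu)+\lambda\sum_{i<j}\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_2,
\qquad
\ell(\boldsymbol\mu)\triangleq\sum_{n=1}^N\sum_{b=1}^B\big[1-f_{n,b}\,\mu^b_{s_n}\big]_+ . \tag{1}
$$

A minimizer exists. Indeed, $\ell$ is nonnegative and polyhedral, so it attains its minimum over common translations of the codewords, and the penalty is coercive in the remaining directions.

Let $\boldsymbol\mu(\lambda)$ be the minimizer of least norm. Let $\nu(\lambda)$ be the number of distinct vectors $\boldsymbol\mu_s(\lambda)$, and let $\nu_{\rm sgn}(\lambda)$ be the number of distinct vectors $\operatorname{sgn}\boldsymbol\mu_s(\lambda)$. We say that $\nu$ *changes $T$ times* if there are $\lambda_0<\dots<\lambda_T$ with $\nu(\lambda_{i-1})\ne\nu(\lambda_i)$ for every $i$, and likewise for $\nu_{\rm sgn}$.

## 4 Simulating a Network with Codewords

### 4.1 Pins, Walls and Boxes

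We assign two samples to each codeword. Every coordinate $u=\mu_s^b$ then has its own pair of scores, and we use three kinds of pairs.

| Kind | Scores | Range | Loss on the range |
|---|---|---|---|
| Pin at $a$, where $0<\lvert a\rvert\le1$ | $1/a,\ -\operatorname{sgn}(a)/2$ | $\{a\}$ | constant |
| Wall of slope $g\in[0,1]$ | $2,\ -g$ | $[1/2,\infty)$ | $1+gu$ |
| Box of radius $\omega\in(0,1]$ | $1/\omega,\ -1/\omega$ | $[-\omega,\omega]$ | $2$ |

**Proposition 1.** *If $\lambda\le 1/(2S)$, moving a coordinate that lies outside its range to the nearest point of the range strictly decreases $F_\lambda$.*

This holds because, outside its range, each of the three losses grows at rate at least $1/2$ with the distance from the range. The penalty term changes at rate at most $\lambda(S-1)<1/2$.

### 4.2 Networks and Wirings

**Definition 1.** A *network* has an input node in layer 0, a set $\mathcal U$ of hidden nodes in layers $1,\dots,L$, and an output node in layer $L+1$. The input has value $\sigma_{\rm in}=\theta$. A hidden node $b$ in layer $k_b$ and the output have the values

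$$
\sigma_b\triangleq\Big[\sum_{b':\,k_{b'}=k_b-1}W_{b,b'}\,\sigma_{b'}-\beta_b\Big]_+,
\qquad
\psi(\theta)\triangleq\sum_{b:\,k_b=L}W_{{\rm out},b}\,\sigma_b .
$$

We require that all thresholds $\beta_b$ be nonnegative and that all weights leaving the input equal 1. In particular, all hidden values vanish for $\theta\le0$.

**Definition 2.** A *layout* partitions the $S$ codewords into $G$ *sites*. One site consists of $K=2^m\ge2$ *twins*. There may be one *ballast* site, of any size. Each remaining site consists of one codeword, called a *single*. We require $S-K\ge4(K-1)$.

Let $\mathcal E$ be the set of unordered pairs of codewords from different sites, and let $\mathcal E'\subset\mathcal E$ be the pairs that contain a twin. In $\mathbb R^{\mathcal E}$, let $\mathbf e_{i,j}$ be the basis vector of the pair $\{i,j\}$, and put

$$
\mathbf v_{\rm in}\triangleq\mathbf 1_{\mathcal E},\qquad \mathbf v_{\rm out}\triangleq-\mathbf 1_{\mathcal E'}/|\mathcal E'| .
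$$

**Definition 3.** A *wiring* of a network on a layout assigns to each hidden node $b$ a single $s(b)$ and a vector $\mathbf v_b\in\mathbb R^{\mathcal E}$, such that:

1. $\mathbf v_b$ is supported on the pairs $\{s(b),j\}$, and its entry there depends only on the site of $j$.
2. For nodes $b,b'$ with $k_{b'}<k_b$, at least one of them hidden, $\langle\mathbf v_b,\mathbf v_{b'}\rangle$ equals $W_{b,b'}$ if $k_{b'}=k_b-1$ and equals 0 otherwise.

### 4.3 The Instance

Fix a wired network. Let the integer $M$ bound $S$, $|\mathcal U|$ and the absolute values of all weights, thresholds and wiring entries. Here and in Appendix A, $O(u)$ denotes a quantity of absolute value at most $M^{c_0L}u$ for an absolute constant $c_0$. For an absolute integer constant $c$, sufficiently large compared with $c_0$, set

$$
\alpha\triangleq M^{-cL},\qquad \rho\triangleq\frac{\alpha^2}{S-1},\qquad \epsilon\triangleq\rho^{L+1},\qquad \delta\triangleq\alpha\epsilon\rho^L,\qquad \omega\triangleq\epsilon^2 .
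$$

The instance has four groups of bits.

**Node bits:** There is one bit for each $b\in\mathcal U$. In it, codeword $s(b)$ has a wall of slope

$$
g_b\triangleq\frac1{4S}\Big(\alpha\,[k_b=1]+(S-1)\,\epsilon\rho^{k_b}\beta_b\Big).
$$

Every other codeword $j$ is pinned at $\frac12+\alpha\, v_b(\{s(b),j\})$.

**Detector bits:** Index the twins by $p\in\{0,1\}^m$. With $d_H$ the Hamming distance, put

$$
\Gamma\triangleq\sum_{\{p,p'\}}\sqrt{2d_H(p,p')},\qquad a_0\triangleq\frac{\Gamma}{m|\mathcal E'|},
$$

where the sum runs over unordered pairs of twins. Let $a$ be a rational number within $\epsilon^2$ of $a_0(1+\delta/2)$. There are $2m$ bits, indexed by $(i,0)$ and $(i,1)$ for $1\le i\le m$. Twin $p$ has a box of radius $\omega$ in bit $(i,p_i)$ and is pinned at $-\omega$ in bit $(i,1-p_i)$. All other codewords are pinned at $a-\omega$.

**Label bits:** There is one bit for each site. The codewords of that site are pinned at $3/10$, and all others at $-3/10$.

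**Padding bits:** Call the codebook *at rest* if its pins are in place, its walls equal $1/2$ and its boxes equal $-\omega$. The codewords of each site then coincide. Subtract $1/2$, $a-\omega$ and $-3/10$ from the three groups of bits above, respectively. The $G$ sites then have the Gram matrix

$$
\mathbf H=\tfrac9{25}\mathbf I+2ma^2\,\mathbf P+O(\alpha^2),
$$

where $\mathbf P$ has a single 1, on the diagonal at the twin site. Since $\Gamma\le\binom K2\sqrt{2m}$ and $|\mathcal E'|=K(S-K)$, we have

$$
2ma_0^2\le\Big(\frac{K-1}{S-K}\Big)^2\le\frac1{16}.
$$

Hence $\frac12\mathbf I-\mathbf H$ is positive definite, with diagonal entries at most $7/50$. Write it as $\mathbf C\mathbf C^T$, so that $|C_{i,r}|<3/8$. For each column $r$, add a bit in which site $i$ is pinned at $\frac12+C_{i,r}$. At rest, any two sites are now at distance exactly 1.

Finally, we tie the weight to the input of the network by

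$$
\lambda(\theta)\triangleq\frac1{4S\,t},\qquad t\triangleq1-\alpha\epsilon\theta,\qquad \theta\le1 . \tag{2}
$$

This map is increasing and has range $(0,\bar\lambda]$, where $\bar\lambda\triangleq\lambda(1)\le1/(2S)$.

**Proposition 2.** *For every $\theta\le1$, the minimizer of $F_{\lambda(\theta)}$ is unique and lies in $[-1,1]^{S\times B}$. At this weight,*

$$
\nu=\nu_{\rm sgn}=\begin{cases}G&\text{if }\psi(\theta)\ge1,\\ G+K-1&\text{if }\psi(\theta)\le0.\end{cases}
$$

*The instance can be built with $|\mathcal U|+2m+2G$ bits. If the network and wiring are rational, a rational instance, possibly with more padding bits, can be built in time polynomial in $S$ and their encoding length.*

The proof is given in Appendix A.

## 5 Insights to Codeword Selection

Two lemmas are needed before the main results. The first fits almost one layer per pair of codewords. The second shows that every network can be wired, given enough codewords.

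**Lemma 1.** *Let $S\ge6$, $L=\binom{S-4}2$ and $q\ge1$. There is a network with $L$ hidden layers of $q$ nodes such that $\psi(i/q^L)=i\bmod2$ for $i=0,\dots,q^L$. It has a wiring on the layout with $S-2$ singles and two twins.*

**Lemma 2.** *Every rational network has a rational wiring on any layout with $2|\mathcal U|+3$ singles. The wiring is computable in polynomial time.*

The lemmas are proved in Appendices B and C. Our first main result bounds the length of the path from both sides.

**Theorem 3.** *For the relaxed codeword problem (1), the following hold.*

*(i) Let $S\ge6$, $L=\binom{S-4}2$ and $B\ge2S+L$. There are an instance with $N=2S$ samples and a $\bar\lambda>0$ such that the minimizer is unique on $(0,\bar\lambda]$, and on this interval both $\nu$ and $\nu_{\rm sgn}$ change*

$$
\Big\lfloor\frac{B-2S}{L}\Big\rfloor^{L}
$$

*times, alternating between $S$ and $S-1$.*

*(ii) For all $S\ge2$ and $N$, there is a constant $C_{S,N}$ such that, for every $B$ and every instance, $\nu$ and $\nu_{\rm sgn}$ change at most $C_{S,N}\,B^{\binom S2+1}$ times.*

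Thus, for $N=2S$, the worst-case growth in $B$ has an exponent between $\binom{S-4}2$ and $\binom S2+1$. For $B=S^2$, part (i) gives $2^{(1/2-o(1))B}$ changes.

Our second main result concerns the search for a good weight. A cap on the weight is needed for the question to be meaningful, because a large enough weight merges all codewords.

**Theorem 4.** *Fix $\gamma\in(0,1)$. Given a rational instance of (1) and a rational $\bar\lambda>0$, it is NP-hard to distinguish between the following cases:*

- *$\nu(\lambda)=\nu_{\rm sgn}(\lambda)\le S^\gamma$ for some $\lambda\in(0,\bar\lambda]$;*
- *$\nu(\lambda)=\nu_{\rm sgn}(\lambda)\ge S/5$ for every $\lambda\in(0,\bar\lambda]$.*

*This holds even if each codeword has two samples and the minimizer is unique throughout $(0,\bar\lambda]$.*

The proofs are in Appendices D and E. Two features of the instances can be changed at little cost.

**The assignments can be made nearest-codeword assignments.** Let $\ell_s(\mathbf u)$ be the total loss of the two samples of codeword $s$ at $\mathbf u\in\mathbb R^B$. For $\lambda\le\bar\lambda$, each twin or ballast codeword minimizes its own $\ell_s$. By Appendix A, each single is within $O(\epsilon)$ of the minimum, whereas any other codeword loses at least $3/10$ in that single's label bit. Hence $\ell_s(\boldsymbol\mu_s)\le\ell_s(\boldsymbol\mu_j)$ for all $s$ and $j$.

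Now repeat every bit four times, exchanging the scores of the two samples in two of the copies. By the Cauchy–Schwarz inequality, the new objective at weight $2\lambda$ is at least the sum of $F_\lambda$ over the four copies, with equality when they agree. Its minimizer is therefore $\boldsymbol\mu(\lambda)$ repeated. Either sample of $s$ has hinge distance $2\ell_s(\boldsymbol\mu_j)$ from codeword $j$, so it is assigned to a nearest codeword, as in [1].

**Large scores are needed only for the signs.** Give each codeword a third sample and shift the detector bits by $\frac12+\omega$. The shifted box $[\frac12,u]$, with $u=\frac12+2\omega$, is produced by the scores $2,\ 1/u,\ -1/u$. Set all other third scores to 0. Every score now lies in $[-8,8]$, and the statements about $\nu$ remain true, although those about $\nu_{\rm sgn}$ do not.

## 6 Conclusions

We examined the regularizer with which \*SHL selects its codewords. For the relaxed update with fixed scores and assignments, replacing the squared loss by the hinge loss turns a hierarchy of at most $S-1$ merges into a path that can simulate deep networks. We determined the exponent of its worst-case length to leading order in $S$, and showed that searching it below a given weight for a small codebook is NP-hard.

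These are worst-case results. The scores have high precision, the changes occur in a very narrow range of weights, and the relaxed codewords move by very small amounts. We do not claim that training produces such scores, and we have not treated the unrelaxed binary problem. A guarantee of a short or efficiently searchable path for (1) must therefore restrict the instances or weaken the notion of distinct codewords, assuming P ≠ NP in the latter case.

## Appendix A: Proof of Prop. 2

Fix $\theta\le1$ and let $\lambda=\lambda(\theta)$. All hidden values of the network are at most $M^{2L}$. Put $R\triangleq M^{2L}+1$. Write the wall coordinate of node $b$ as

$$
\tfrac12+x_b,\qquad x_b=\epsilon\rho^{k_b}\xi_b .
$$

Let $\mathcal K$ be the compact set of codebooks in which every coordinate is in its range and every $\xi_b\le R$. Let $\boldsymbol\mu$ minimize $F_\lambda$ on $\mathcal K$.

**Distances.** Put $\mathbf y\triangleq\sum_{b\in\mathcal U}x_b\mathbf v_b$, and let $d_e$ be the distance of the pair $e\in\mathcal E$. If $s(b)\in e$, bit $b$ contributes $(x_b-\alpha v_b(e))^2$ to $d_e^2$. Otherwise its contribution is constant. On $\mathcal K$ we have $x_b=O(\epsilon)$, and the boxes are within $2\epsilon^2$ of rest. Since $d_e=1$ at rest,

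$$
d_e^2=1-2\alpha y_e+O(\epsilon^2),\qquad \frac1{d_e}=1+\alpha y_e+O(\epsilon^2). \tag{3}
$$

**The walls evaluate the network.** The single $s(b)$ belongs to $S-1$ pairs, and $\langle\mathbf v_b,\mathbf v_{\rm in}\rangle=[k_b=1]$. By (2) and (3),

$$
\begin{aligned}
\frac1\lambda\frac{\partial F_\lambda}{\partial x_b}
&=\frac{g_b}\lambda+\sum_{e\ni s(b)}\frac{x_b-\alpha v_b(e)}{d_e}\\
&=(S-1)x_b-\alpha^2\langle\mathbf v_b,\mathbf y\rangle-\alpha^2\epsilon\theta\,[k_b=1]+t(S-1)\epsilon\rho^{k_b}\beta_b+O(\epsilon^2).
\end{aligned}
$$

The error term is uniform in $\theta$. Dividing by $(S-1)\epsilon\rho^{k_b}$ and using $\epsilon=\rho^{L+1}$ gives

$$
\xi_b-\sum_{b'\in\mathcal U}\rho^{\,1+k_{b'}-k_b}\langle\mathbf v_b,\mathbf v_{b'}\rangle\,\xi_{b'}-\theta\,[k_b=1]+t\beta_b+O(\rho).
$$

By Definition 3, the terms with $k_{b'}\le k_b-2$ vanish. The terms with $k_{b'}\ge k_b$ are $O(\rho)$. Let $\operatorname{clip}$ denote projection onto $[0,R]$, and set $\xi_{\rm in}\triangleq\theta$. The optimality condition for $\xi_b$ then reads

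$$
\xi_b=\operatorname{clip}\Big(\sum_{b':\,k_{b'}=k_b-1}W_{b,b'}\,\xi_{b'}-t\beta_b+O(\rho)\Big). \tag{4}
$$

If $0\le\theta\le1$, then $t\beta_b=\beta_b+O(\rho)$. The values $\sigma_b$ satisfy (4) with $t=1$ and no error. As $\operatorname{clip}$ is 1-Lipschitz and each layer magnifies errors by at most $M^2$, induction over the layers gives

$$
\xi_b=\sigma_b+O(\rho). \tag{5}
$$

If $\theta<0$, then $t\beta_b\ge0$, so (4) gives $\xi_b=O(\rho)$ in the first layer and then in each later one. Hence (5) holds in this case too.

In particular, $\xi_b<R$ for all $b$. By convexity, $\boldsymbol\mu$ remains optimal when the constraints $\xi_b\le R$ are dropped. By Prop. 1, it is a global minimizer. All its coordinates lie in $[-1,1]$.

**Uniqueness.** Suppose $\boldsymbol\mu'$ is another minimizer. By Prop. 1, it differs from $\boldsymbol\mu$ in a wall or box coordinate, say of codeword $i$. Any codeword $j$ of another site is pinned in that bit, so $\boldsymbol\mu_i-\boldsymbol\mu_j\ne\boldsymbol\mu_i'-\boldsymbol\mu_j'$. These two vectors have the same nonzero entry in a label bit, so they are not parallel. The triangle inequality between them is strict, and the midpoint of $\boldsymbol\mu$ and $\boldsymbol\mu'$ has a smaller objective value. This is a contradiction.

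**The detector reads the output.** The symmetries of the cube $\{0,1\}^m$ act simultaneously on the twins and the detector bits. They preserve $F_\lambda$ and are transitive on the box coordinates. By uniqueness, all boxes have a common value $-\omega+z$, with $z\in[0,2\omega]$.

Twins $p$ and $p'$ are then at distance $z\sqrt{2d_H(p,p')}$, and the loss does not depend on $z$. Therefore

$$
\frac1\lambda\frac{\partial F_\lambda}{\partial z}=\Gamma-m(a-z)\sum_{e\in\mathcal E'}\frac1{d_e}.
$$

Put $\tilde\psi\triangleq\sum_{b:\,k_b=L}W_{{\rm out},b}\,\xi_b$, which equals $\psi(\theta)+O(\rho)$ by (5). From (3) and Definition 3,

$$
\frac1{|\mathcal E'|}\sum_{e\in\mathcal E'}\frac1{d_e}=1-\alpha\langle\mathbf v_{\rm out},\mathbf y\rangle+O(\epsilon^2)=1-\delta\tilde\psi+O(\epsilon^2).
$$

Since $\delta\le\epsilon$, $\epsilon^2/\delta\le\alpha$ and $\Gamma\ge1$, it follows that

$$
\frac1\lambda\frac{\partial F_\lambda}{\partial z}
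=\Gamma-\Gamma\Big(1+\frac\delta2\Big)(1-\delta\tilde\psi)+O(\epsilon^2)
=\Gamma\delta\Big(\psi(\theta)-\frac12+O(\alpha)\Big).
$$

If $\psi(\theta)\ge1$, the derivative is positive, so $z=0$ and all twins coincide. If $\psi(\theta)\le0$, it is negative, so $z=2\omega$. Among the detector bits, twin $p$ is then positive exactly in the bits $(i,p_i)$, so the twins have $K$ different sign vectors. In both cases the ballast codewords coincide, and the label bits give different signs to different sites. This yields the stated values of $\nu$ and $\nu_{\rm sgn}$.

**Size of the instance.** A square matrix $\mathbf C$ gives $|\mathcal U|+2m+2G$ bits. For rational data, the numbers $\alpha,\rho,\epsilon,\delta,\omega$ have polynomial length, and a suitable $a$ is computable in polynomial time. To make $\mathbf C$ rational, first use Gaussian elimination to write

$$
\tfrac12\mathbf I-\mathbf H=\sum_r\frac{p_r}{q_r}\,\mathbf u_r\mathbf u_r^T
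$$

with rational vectors $\mathbf u_r$ and positive integers $p_r,q_r$. Every power of two is a sum of at most two squares. The binary expansion of $p_rq_r$ therefore writes $p_r/q_r=p_rq_r/q_r^2$ as a sum of polynomially many rational squares. Each square supplies one column of $\mathbf C$. ∎

## Appendix B: Proof of Lemma 1

Put $c_0\triangleq q$ and $c_j\triangleq2q(-1)^j$ for $1\le j<q$. On $[0,1]$,

$$
T_q(y)\triangleq\sum_{j=0}^{q-1}c_j\,[y-j/q]_+=\operatorname{dist}(qy,2\mathbb Z).
$$

Give node $j$ of each hidden layer the threshold $j/q$, and the weight $c_j$ towards every node of the next layer. Then $\psi$ is the $L$-fold composition of $T_q$. On $[0,1]$ it equals $\operatorname{dist}(q^L\theta,2\mathbb Z)$, which has the required values.

Number the singles $1,\dots,J$, where $J=S-2$, and call the twins $p,p'$. For $4\le s\le J$ and $1\le i\le s-3$, define

$$
\boldsymbol\chi_{s,0}\triangleq\mathbf e_{s,s+1}-\mathbf e_{s,1},\qquad
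\boldsymbol\chi_{s,i}\triangleq\sum_{j=2}^{i+1}\mathbf e_{s,j}-i\,\mathbf e_{s,i+2},
$$

with the two exceptions

$$
\boldsymbol\chi_{J,0}\triangleq\mathbf e_{J,1},\qquad
\boldsymbol\chi_{4,1}\triangleq J\,(2\mathbf e_{4,3}-\mathbf e_{4,p}-\mathbf e_{4,p'}).
$$

Two distinct vectors with the same $s$ are orthogonal. Either their supports are disjoint, or one is constant on the support of the other, whose entries sum to zero. Vectors with different $s$ have disjoint supports, except that

$$
\langle\boldsymbol\chi_{s,s-3},\boldsymbol\chi_{s-1,0}\rangle=-(s-3)\ne0,\qquad 5\le s\le J .
$$

Only $\boldsymbol\chi_{J,0}$ has a nonzero inner product with $\mathbf v_{\rm in}$, and only $\boldsymbol\chi_{4,1}$ has one with $\mathbf v_{\rm out}$. Both products equal 1.

List the pairs $(s,i)$ with $4\le s\le J$ and $1\le i\le s-3$ by decreasing $s$ and then by increasing $i$. There are $\binom{J-2}2=L$ of them. If the $k$th pair is $(s,i)$, give layer $k$ the single $s$ and the vectors

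$$
\mathbf r_k\triangleq\boldsymbol\chi_{s,i-1},\qquad \mathbf w_k\triangleq\boldsymbol\chi_{s,i}.
$$

Also put $\mathbf w_0\triangleq\mathbf v_{\rm in}$ and $\mathbf r_{L+1}\triangleq\mathbf v_{\rm out}$. Between different layers, at least one of them hidden, the nonzero inner products are exactly the $\langle\mathbf r_k,\mathbf w_{k-1}\rangle$, and the last of these equals 1. Assigning to node $j$ of layer $k$ the vector

$$
\frac{\mathbf r_k}{\langle\mathbf r_k,\mathbf w_{k-1}\rangle}+c_j\,\mathbf w_k
$$

therefore satisfies Definition 3. ∎

## Appendix C: Proof of Lemma 2

Use one single $s$ as $s(b)$ for all nodes. Name the other singles $j_{\rm in}$, $j_{\rm out}$, and $j_b,j_b'$ for $b\in\mathcal U$. The vectors $\boldsymbol\chi_b\triangleq\mathbf e_{s,j_b}-\mathbf e_{s,j'_b}$ have squared norm 2. They are orthogonal to each other, to $\mathbf v_{\rm in}$ and to $\mathbf v_{\rm out}$. Set

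$$
\mathbf v_b\triangleq\boldsymbol\chi_b+
\begin{cases}
\mathbf e_{s,j_{\rm in}}&\text{if }k_b=1,\\[2pt]
\frac12\sum_{b':\,k_{b'}=k_b-1}W_{b,b'}\,\boldsymbol\chi_{b'}&\text{if }k_b\ge2 .
\end{cases}
$$

If $k_b=L$, add the vector

$$
W_{{\rm out},b}\,(S-K)\Big(K\,\mathbf e_{s,j_{\rm out}}-\sum_{p}\mathbf e_{s,p}\Big),
$$

where $p$ runs over the twins. Its entries sum to zero, its support is used by no other hidden layer, and its inner product with $\mathbf v_{\rm out}$ is $W_{{\rm out},b}$. Both conditions of Definition 3 follow. ∎

## Appendix D: Proof of Theorem 3

**Part (i).** Take the network of Lemma 1 with $q=\lfloor(B-2S)/L\rfloor$. Here $m=1$ and $G=S-1$, so Prop. 2 uses $qL+2S\le B$ bits. Pin all codewords at 1 in the remaining bits. At the increasing weights $\lambda(i/q^L)$, $i=0,\dots,q^L$, both counts equal $S$ for even $i$ and $S-1$ for odd $i$.

**Part (ii).** In this part, "bounded" and $O(\cdot)$ refer to constants that depend only on $S$ and $N$. Put $D\triangleq\binom S2$. We use the following result [16].

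> Given $r\ge1$ polynomials of degree at most $d$ on $\mathbb R^k$, partition $\mathbb R^k$ according to their sign vector in $\{-1,0,1\}^r$. The parts have at most $C_{d,k}\,r^k$ connected components in total.

*Perturbation.* Let $\lambda_0<\dots<\lambda_T$ witness $T$ changes. Choose $\eta>0$ smaller than every nonzero distance and every nonzero $|\mu_s^b|$ in these $T+1$ codebooks. Call the $O(B)$ quantities

$$
\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_2^2-\eta^2,\qquad \mu_s^b-\eta,\qquad\mu_s^b+\eta
$$

the *observables*. At each $\boldsymbol\mu(\lambda_i)$ they are nonzero, and their signs determine $\nu$ and $\nu_{\rm sgn}$. Let $\tilde{\boldsymbol\mu}(\lambda)$ minimize the strongly convex function

$$
\ell(\boldsymbol\mu)+\frac\tau2\|\boldsymbol\mu\|_2^2+\lambda\sum_{i<j}\sqrt{\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_2^2+\zeta^2}. \tag{6}
$$

As first $\zeta\to0$ and then $\tau\to0$, this point tends to the least-norm minimizer $\boldsymbol\mu(\lambda)$. Fix $\tau,\zeta>0$ such that the observables have the same signs at $\tilde{\boldsymbol\mu}(\lambda_i)$ as at $\boldsymbol\mu(\lambda_i)$ for all $i$. The bounds below do not depend on $\eta$, $\tau$ or $\zeta$.

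*Decoupling the bits.* For $\mathbf w\in(0,\infty)^D$, let $\boldsymbol\mu[\mathbf w]$ minimize

$$
\ell(\boldsymbol\mu)+\frac\tau2\|\boldsymbol\mu\|_2^2+\frac12\sum_{i<j}w_{ij}\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_2^2 . \tag{7}
$$

This problem separates over the bits. Comparing optimality conditions shows that $\boldsymbol\mu=\tilde{\boldsymbol\mu}(\lambda)$ if and only if $\boldsymbol\mu=\boldsymbol\mu[\mathbf w]$ for the positive $\mathbf w$ defined by

$$
w_{ij}^2\big(\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_2^2+\zeta^2\big)=\lambda^2\qquad\text{for all }i<j. \tag{8}
$$

*Counting patterns.* A *pattern* $\pi$ assigns to every coordinate either a kink or an open linear piece of its loss. Let $\ell^\pi$ fix the coordinates of the first kind at their kinks, and extend the chosen piece affinely for the others. Let $\boldsymbol\mu^\pi[\mathbf w]$ minimize (7) with $\ell^\pi$ in place of $\ell$.

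Let $\Delta(\mathbf w)>0$ be the product of all principal minors of $\tau\mathbf I+\mathcal L(\mathbf w)$, where $\mathcal L(\mathbf w)$ is the $S\times S$ Laplacian with weights $\mathbf w$. By Cramer's rule, every coordinate of $\Delta(\mathbf w)\,\boldsymbol\mu^\pi[\mathbf w]$ is a polynomial of bounded degree. The denominator $\Delta$ is common to all bits.

The point $\boldsymbol\mu[\mathbf w]$ has pattern $\pi$ if and only if $\boldsymbol\mu^\pi[\mathbf w]$ passes the following $O(B)$ *tests*, in which case the two points are equal:

- Each free coordinate lies in its piece.
- At each fixed coordinate, minus the partial derivative of the quadratic part of (7) lies in the closed interval between the adjacent slopes.

The tests for one bit depend only on the restriction of $\pi$ to that bit, for which there are $O(1)$ choices. Hence the pattern of $\boldsymbol\mu[\mathbf w]$ is determined by the signs of $O(B)$ polynomials of bounded degree in $\mathbf w$. Only $O(B^D)$ patterns occur.

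*Following one pattern.* Fix an occurring pattern $\pi$ and substitute $\boldsymbol\mu^\pi[\mathbf w]$ into (8). For each $\lambda>0$, the resulting system has exactly one positive solution $\mathbf w^\pi(\lambda)$, because (6) with $\ell^\pi$ in place of $\ell$ has exactly one minimizer. After multiplication by $\Delta^2$, the system consists of $D$ polynomial equations of bounded degree in $(\lambda,\mathbf w)$.

Consider one test or observable, evaluated along $\mathbf w^\pi(\lambda)$. The set of $\lambda$ at which it has a given sign is the projection of a subset of $\mathbb R^{D+1}$ defined by $O(1)$ sign conditions of bounded degree. It is therefore a union of $O(1)$ intervals. Mark their endpoints. Over all tests, observables and occurring patterns, $O(B^{D+1})$ points are marked.

Now take an interval without marked points, and let $\pi$ be the pattern of $\tilde{\boldsymbol\mu}(\lambda)$ at one of its points. The tests of $\pi$ pass there, so they pass on the whole interval. On this interval, $\tilde{\boldsymbol\mu}(\lambda)=\boldsymbol\mu^\pi[\mathbf w^\pi(\lambda)]$ and the observables keep their signs. Consequently, each $[\lambda_{i-1},\lambda_i]$ contains a marked point. A point lies in at most two of these intervals, so $T=O(B^{D+1})$. ∎

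## Appendix E: Proof of Theorem 4

We reduce from the NP-hard problem [17] of deciding whether a graph on $V$ vertices has a cut with at least $\kappa\ge1$ edges.

Put $y_0\triangleq\theta$. For $k=1,\dots,V$, layer $k$ contains the three nodes $u_{k,i}\triangleq[y_{k-1}-i/3]_+$, $i=0,1,2$. They define

$$
y_k\triangleq3u_{k,0}-6u_{k,1}+6u_{k,2},\qquad z_k\triangleq3(u_{k,1}-u_{k,2})\in[0,1].
$$

Being nonnegative, the $z_k$ can be copied forward by nodes with threshold 0. Layer $V+1$ computes $[z_i-z_j]_+$ and $[z_j-z_i]_+$ for every edge. Layer $V+2$ computes the output

$$
\psi(\theta)=\Big[\sum_{\text{edges }\{i,j\}}|z_i-z_j|-(\kappa-1)\Big]_+ .
$$

This is a network in the sense of Definition 1, and it has polynomial size.

Suppose every cut has fewer than $\kappa$ edges. The sum is a convex function on $[0,1]^V$, so it is maximized at a vertex, where it is the size of a cut. Hence $\psi$ vanishes identically.

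Suppose instead that $\mathbf c\in\{0,1\}^V$ defines a cut with at least $\kappa$ edges, and take $\theta=\sum_k2c_k3^{-k}\in[0,1]$. The map $y_{k-1}\mapsto y_k$ is $3y$ on $[0,\frac13]$ and $3y-2$ on $[\frac23,1]$, so it shifts the ternary digits of $\theta$. Hence $z_k=c_k$ for all $k$, and $\psi(\theta)\ge1$.

Take $J=2|\mathcal U|+3$ singles. Let the number $K$ of twins be the least power of two with $K\ge(J+2)^{1/\gamma}$, and add a ballast site of size $4K$. Then $S=J+5K$ is polynomial in the size of the graph, and $G=J+2$. Lemma 2 and Prop. 2 produce a rational instance and $\bar\lambda$ in polynomial time.

If the cut exists, both counts equal $J+2\le S^\gamma$ at some weight in $(0,\bar\lambda]$. Otherwise, both equal $J+K+1\ge S/5$ at every such weight. ∎
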